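# Benign Overfitting in Deep Networks Can Require Finite Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Bartlett, Long, Lugosi and Tsigler characterized the covariances for which the minimum norm linear interpolant of noisy data predicts well. They conjectured that, for deep networks, truncating the infinite width model is important for good performance in the overfitting regime. We confirm this for ReLU networks of every fixed depth, with all layers chosen to minimize the path norm subject to interpolation. At finite width, the effective ranks of the linear theory control the excess risk: every sequence of covariances that is benign for linear regression is benign for every fixed architecture. At unbounded width this is false. If the response depends on a fixed number $k\ge8$ of leading directions, and the total variance of the other directions is below an explicit threshold, the excess risk stays above a positive constant. The threshold is a power of the sample size, and we determine it up to constant factors at each depth. Thus, on a single Gaussian model, limiting the width makes interpolation consistent, and removing the limit makes it inconsistent.

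## 1 Introduction

A neural network can fit noisy labels exactly and still predict well. Bartlett, Long, Lugosi and Tsigler [1] explained when this happens in linear regression. The covariance must have many directions of low variance, in a sense measured by two effective ranks, and these directions absorb the noise.

They also noticed that their conditions are much easier to meet in a large finite dimensional space than in an infinite dimensional one. This is at odds with a common view of deep learning, in which a network approximates an infinitely wide one whose complexity is governed by the norm of its weights [2–5]. In [1, Section 4] they conjectured that truncating these infinite width models is important for prediction in the overfitting regime. They left open the problem of confirming this by extending their results to deep networks.

In this paper we give the conjecture a precise form and prove it. We consider ReLU networks of depth $L$ and width $m$. Among those that interpolate the data, we choose one of smallest path norm. All layers are optimized, and there is no linearization.

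Our first result is a finite sample risk bound in terms of the effective ranks of [1]. The number $k$ of high variance directions is replaced by, roughly, the number of parameters that the network would have on $k$ inputs. A network with few such parameters cannot fit the noise through the leading directions. It has to use the low variance directions, where the noise does little harm.

Our second result shows that a wide network has another option, and takes it. It can fit the noise with an oscillating function of the $k$ leading coordinates, at a cost in norm of order $n^{s_L/k}$ for an explicit exponent $s_L$. When this is cheaper than using the low variance directions, the excess risk is bounded below by a constant. When it is much more expensive, wide networks are consistent too. Each added layer enlarges the set of covariances on which the width must be limited.

The idea that low variance directions turn interpolation into least squares on the leading directions is well established for linear models [1, 6–9]. Our upper bound carries it over to networks, by a comparison of norms close to that of Barzilai and Shamir [9]. Benign overfitting has also been proved for two-layer classifiers in high dimension [10, 11], for deep linear networks [12], and for two-layer networks trained from a special initialization [13].

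In fixed dimension, minimum norm interpolation is known to be inconsistent for Laplace and Sobolev kernels, including ReLU tangent kernels [14–16], for other Sobolev norms [17], and for univariate two-layer ReLU networks [18]. Our lower bound follows the broad plan of Rakhlin and Zhai [14]: bound the norm of the interpolant, then show that narrow spikes would cost more. For Sobolev norms the second step can be carried out one spike at a time. For networks it cannot, because one unit can serve many spikes. We need capacity estimates with no logarithmic loss, and we prove them directly. At depth two the exponent is that of Siegel and Xu [19]. For capacity bounds and depth separations in deeper norm-bounded classes, see [20, 21]. We know of no earlier result in which limiting the width restores the consistency of minimum norm interpolation.

Section 2 gives definitions and Section 3 states the results. Section 4 relates them to the conjecture. Section 5 contains the proofs, with some technical steps deferred to the appendices.

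## 2 Definitions and Notation

**Definition 1 (Regression problem).** The covariate $x$ lies in a separable Hilbert space $\mathbb H$. Its covariance $\Sigma$ has summable eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $v_i$. As in [1], $x=\sum_i\sqrt{\lambda_i}\,z_iv_i$, where the $z_i$ are independent and $\sigma_x^2$-subgaussian, with mean zero and unit variance. The response satisfies $|y|\le1$, and $f^*(x)=\mathbb E[y\mid x]$ is arbitrary. Given an i.i.d. sample $(x_i,y_i)_{i\le n}$, the excess risk and training error of $f$ are
$$R(f)=\mathbb E_x\big(\bar f(x)-f^*(x)\big)^2,\qquad \ell_n(f)=\frac1n\sum_{i=1}^n\big(f(x_i)-y_i\big)^2,$$
where $\bar f$ is $f$ clipped to $[-1,1]$.

Clipping preserves interpolation. It can only reduce the risk, so our lower bound also holds without it.

**Definition 2 (Networks and path norm).** Write $t_+=\max\{t,0\}$. A unit in layer 1 is a function $h(x)=w^\top x+b$, with $\|h\|_{\rm path}=(\|w\|^2+b^2)^{1/2}$. A unit in layer $l+1$ is
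$$h=b+\sum_ja_j(h_j)_+,\qquad\text{with}\qquad\|h\|_{\rm path}=|b|+\sum_j|a_j|\,\|h_j\|_{\rm path},$$
where the $h_j$ are the units in layer $l$. A network of depth $L$ and width $m$ has at most $m$ units in each of the layers $1,\dots,L-1$, and one output unit in layer $L$. If $m=\infty$, any finite number of units is allowed.

This is the norm behind the per-unit $\ell_1$ constraints of [2, 3], with a Euclidean first layer. For $L=2$, apart from the output bias, minimizing it is equivalent to minimizing the sum of the squared parameters [3].

**Definition 3 (Minimum norm network).** We write $\hat f_m$ for any network of depth $L$ and width $m$ that minimizes $\|f\|_{\rm path}$ subject to $f(x_i)=y_i$ for all $i$.

The minimum is attained whenever interpolation is possible, and its value is the same for all $m\ge(n+1)^{L-1}$; see Appendix A. Our statements hold simultaneously for all minimizers.

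**Definition 4 (Effective ranks [1]).** Let $T_k=\sum_{i>k}\lambda_i$. If $\lambda_{k+1}>0$, let
$$r_k=\frac{T_k}{\lambda_{k+1}},\qquad R_k=\frac{T_k^2}{\sum_{i>k}\lambda_i^2},$$
so that $R_k\ge r_k$. Let $k^*=\min\{k:r_k\ge b_0n\}$, where $b_0$ is the constant $b$ of [1, Theorem 4]. A sequence $\Sigma_n$ with $\|\Sigma_n\|=1$ is *benign* if $r_0/n$, $k^*/n$ and $n/R_{k^*}$ tend to zero.

For a given $k$, we call $u=(v_1^\top x,\dots,v_k^\top x)$ the *head* of $x$. We write $\mathcal N$ for covering numbers, and $\mu_1,\mu_n$ for the largest and smallest eigenvalues of an $n\times n$ matrix.

## 3 Main Results

A network of depth $L$ and width $m$ on $k$ inputs has $W_k=m(k+2)+(L-2)m(m+1)+1$ parameters. Put $D_k=LW_k\log(Lm)$.

**Theorem 5 (Finite width).** For any $\sigma_x$ and $G$ there is a constant $c$ for which the following holds. Let $L,m\ge2$, and let $k\ge0$ satisfy $D_k\le n$ and $r_k\ge cn$. Let $g$ be a network of depth $L$ and width $m-1$ with $|g(x)|\le G$ almost surely. For $0<\delta<1$, with probability at least $1-\delta-2e^{-n}$, the network $\hat f_m$ exists and
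$$R(\hat f_m)\le8\,\mathbb E(g-f^*)^2+c\left((\|g\|_{\rm path}+1)\sqrt{\frac{T_k}n}+\frac{D_k\log(en/D_k)+\log(1/\delta)}n+\frac n{r_k}+\sqrt{\frac n{R_k}}\right).$$

For unbounded width, the behavior depends on the exponents
$$s_2=\frac{k+3}2,\qquad s_{l+1}=\frac k2+2-\frac k{s_l},$$
and on the threshold
$$T_n^*=n^{1-2s_L/k}.$$
Since $s_{l+1}-k/2=(2/s_l)(s_l-k/2)$, the exponents decrease geometrically to $k/2$ when $k\ge8$.

**Theorem 6 (Unbounded width).** Fix $L\ge2$, $k\ge8$ and $\sigma_x$. Consider a sequence of regression problems, indexed by $n$, in which the law of $(u,y)$ is fixed and $f^*$ depends only on $u$. Suppose that $\operatorname{Var}(y\mid u)\ge\sigma^2>0$, and that $u$ has a density $\pi$ satisfying
$$c_0^{-1}\,\mathbb 1\big[u\in[-1,1]^k\big]\le\pi(u)\le c_0\,e^{-\|u\|/c_0}$$
for some $c_0$.

1. For every $A\ge1$ there is a constant $c$ for which the following holds. If $T_k+n\lambda_{k+1}\le T_n^*/c$, then with probability tending to one, every interpolating network $f$ of depth $L$ with $\|f\|_{\rm path}\le A\|\hat f_\infty\|_{\rm path}$ has
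$$R(f)\ge1/c.$$
In particular, this applies to $\hat f_m$ for all $m\ge(n+1)^{L-1}$.

2. If $T_k/T_n^*\to\infty$, $T_k/n\to0$ and $r_k/n\to\infty$, then $R(\hat f_\infty)\to0$ in probability.

Part 1 allows $T_k=0$. Hence minimum path norm interpolation, at any fixed depth, is inconsistent in every fixed dimension $k\ge8$.

### 3.1 Effective Ranks and Width

Theorem 5 transfers the sufficient conditions of the linear theory to deep networks. The proofs of the next two corollaries are in Appendix E.

**Corollary 7.** Fix $L,m\ge2$ and $\sigma_x$, and let $\Sigma_n$ be benign. If the regression functions are networks of depth $L$ and width $m-1$ with uniformly bounded path norm, then $R(\hat f_m)\to0$ in probability.

The two theorems give opposite conclusions when a little isotropic noise accompanies a low dimensional signal.

**Corollary 8.** Fix $L\ge2$ and $k\ge8$. Let $x\sim N(0,\Sigma_n)$, where
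$$\Sigma_n=\operatorname{diag}(I_k,\epsilon_nI_{d_n}),\qquad d_n/n\to\infty,\qquad 0<\epsilon_nd_n=o(T_n^*).$$
Let $y$ have a fixed conditional law that depends only on $u$, with variance at least $\sigma^2>0$. Then $\Sigma_n$ is benign, and the following hold.

1. If $m_n\to\infty$ and $m_n^2\log m_n=o(n)$, then $R(\hat f_{m_n})\to0$ in probability. For $L=2$, the second condition can be weakened to $m_n\log m_n=o(n)$.
2. If $f^*$ is a network of depth $L$ and width $m-1$, $d_n\ge n^3$ and $\epsilon_nd_n\le1/n$, then $R(\hat f_m)=O_P(\log n/n)$.
3. If $(n+1)^{L-1}\le m_n\le\infty$, then $R(\hat f_{m_n})\ge1/c$ with probability tending to one, for a constant $c$.

For $L=2$, this locates the transition at width $n$, up to a logarithmic factor.

## 4 Truncation of infinite width networks

Corollary 8 is the precise form of the conjecture. Its three parts concern the same data, norm and depth. Only the width changes.

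The failure in Part 3 is specific to overfitting. Networks of unbounded width and path norm at most $M$ have Rademacher complexity $O(M\sqrt{(1+\operatorname{tr}\Sigma)/n})$ [3, 4]. Minimizing the clipped squared error over this class, with $M$ growing slowly, is therefore consistent on these data. Nor does the success in Part 1 come from having few parameters, since those networks have more than $d_n\gg n$ of them.

What matters is the relative cost of two ways to fit the noise. The low variance directions cost about $\sqrt{n/T_k}$, and need only one unit per layer. The head costs about $n^{s_L/k}$, and needs many units. The costs agree at $T_k=T_n^*$. This threshold is $n^{-3/k}$ at depth two and $n^{-12/(k(k+3))}$ at depth three, and each further layer at least halves the exponent. So for any $\gamma>0$, a tail variance of $n^{-\gamma}$ is too small to protect wide networks of sufficiently large fixed depth. At finite width, Corollary 8 needs no lower bound on the tail variance beyond positivity.

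## 5 Proof

The letter $c$ denotes a sufficiently large constant, which may change from line to line. In the proof of Theorem 5 it depends only on $\sigma_x$ and $G$. In the proof of Theorem 6 it may also depend on $k,L,c_0,\sigma$ and $A$.

### Outline

We first show that a minimum norm network, restricted to the head, has nearly the smallest training error available at its width. This gives Theorem 5.

For Theorem 6, we show that the head alone can interpolate any labels with norm $cn^{s_L/k}$. A consistent interpolant would have spikes of radius much smaller than $n^{-1/k}$ at most sample points. Its second differences at those points would then reproduce the noise. We rule this out by showing that, within this norm budget, the vectors of second differences have too little entropy.

### The head and the tail

Let $\Pi$ be the projection on $v_1,\dots,v_k$, and put $f^\circ(x)=f(\Pi x)$. If $f$ is a network, then $f^\circ$ is a network in $u$ with the same architecture and no larger path norm. Let $A_k$ be the Gram matrix of the vectors $(I-\Pi)x_i$.

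**Lemma 9** ([1, proof of Lemma 9])**.** With probability at least $1-2e^{-n}$,
$$\|A_k-T_kI_n\|\le c\Big(n\lambda_{k+1}+\sqrt{n\textstyle\sum_{i>k}\lambda_i^2}\Big).$$
In particular, $\mu_1(A_k)\le c(T_k+n\lambda_{k+1})$.

**Lemma 10.** Every network $f$ satisfies
$$\sum_i\big(f(x_i)-f^\circ(x_i)\big)^2\le\|f\|_{\rm path}^2\,\mu_1(A_k),\qquad\mathbb E(f-f^\circ)^2\le\|f\|_{\rm path}^2\,\lambda_{k+1}.\tag{1}$$
Suppose that $A_k$ is invertible and that $g$ has width $m-1$, with $|g(x_i)|\le G$ for all $i$. Then some interpolating network of the same depth and width $m$ has path norm at most
$$\|g\|_{\rm path}+2(G+1)+\sqrt{n\ell_n(g)/\mu_n(A_k)}.$$

*Proof.* The ReLU is 1-Lipschitz. Induction on the layers gives
$$|f(x)-f^\circ(x)|\le\sum_j\omega_j\,|w_j^\top(I-\Pi)x|,$$
where the $w_j$ are the first layer weights, $\omega_j\ge0$, and $\sum_j\omega_j\|w_j\|\le\|f\|_{\rm path}$. The triangle inequality gives (1).

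There is a $w$ in the range of $I-\Pi$ with $w^\top x_i=y_i-g(x_i)$ for all $i$ and $\|w\|^2\le n\ell_n(g)/\mu_n(A_k)$. The unit $w^\top x+G+1$ is nonnegative on the sample. Add it to the first layer of $g$, pass it to the output through one new unit per layer with weights one, and subtract $G+1$ from the output bias. ∎

**Lemma 11.** Let $2\le m\le\infty$, and let $g$ be as in Theorem 5. Put
$$\beta=(\|g\|_{\rm path}+1)\sqrt{T_k/n},\qquad\kappa=n/r_k+\sqrt{n/R_k}.$$
If $r_k\ge cn$, then $\hat f_m$ exists on the event of Lemma 9. If also $\beta\le1$, then on that event
$$\|\hat f_m\|_{\rm path}\le c\sqrt{n/T_k},\qquad\ell_n(\hat f_m^\circ)\le\ell_n(g)+c(\beta+\kappa),\qquad R(\hat f_m)\le2R(\hat f_m^\circ)+c\kappa.$$

*Proof.* The eigenvalues of $A_k/T_k$ are within $c\kappa\le1/2$ of one, and $\ell_n(g)\le(G+1)^2$. Lemma 10 gives existence and
$$\|\hat f_m\|_{\rm path}\le\sqrt{n/T_k}\,\big(\sqrt{\ell_n(g)}+c(\beta+\kappa)\big).$$
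Substitute this in (1), and use $\hat f_m(x_i)=y_i$. ∎

### Upper bound at finite width

We use the following inequality of Lee, Bartlett and Williamson, in the form of [22, Theorem 11.4].

**Lemma 12.** Let $\mathcal G$ be a class of functions with values in $[-1,1]$, and let $t>0$. Outside an event of probability at most $14\sup_Q\mathcal N(\mathcal G,L_1(Q),t/40)\,e^{-nt/2568}$, every $h\in\mathcal G$ satisfies
$$R(h)\le2\big(\ell_n(h)-\ell_n(f^*)\big)+2t.$$
The supremum is over finitely supported probability measures.

*Proof of Theorem 5.* Since $R\le4$, we may assume $\beta\le1$. Let $\mathcal G$ consist of the clipped networks of depth $L$ and width $m$ in $u$. A ReLU architecture with $W$ parameters, $L$ layers and $N$ units has pseudodimension $O(WL\log N)$ [23]. Hence $\mathcal G$ has pseudodimension at most $cD_k$. By [22, Theorem 9.4], $\log\mathcal N(\mathcal G,L_1(Q),\epsilon)\le cD_k\log(e/\epsilon)$ for $\epsilon\le1$.

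Apply Lemma 12 with $t=c(D_k\log(en/D_k)+\log(1/\delta))/n$. Clipping does not increase $\ell_n$, so with probability at least $1-\delta/2$,
$$R(\hat f_m^\circ)\le2\big(\ell_n(\hat f_m^\circ)-\ell_n(f^*)\big)+2t.$$
The variable $(g-y)^2-(f^*-y)^2$ is bounded, has mean $\mathbb E(g-f^*)^2$, and has variance at most $c$ times its mean. By Bernstein's inequality, with probability at least $1-\delta/2$,
$$\ell_n(g)-\ell_n(f^*)\le2\,\mathbb E(g-f^*)^2+c\log(2/\delta)/n.$$
Combine these bounds with Lemma 11. ∎

### Interpolating with the head

From now on $k\ge8$. Put $p_l=k/s_l$. Then
$$4\le k/2<s_l<k\qquad\text{and}\qquad4/3<p_l<2.$$

Let $K_l$ be the set of functions on $\mathbb R^k$ computed by networks of depth $l$, arbitrary width and path norm at most one. Then $K_{l+1}$ is the absolutely convex hull of $\{h_+:h\in K_l\}$. Let $\|f\|_{(l)}$ be the least $M$ such that, on every finite set, $f$ agrees with some member of $MK_l$.

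The restriction of $K_l$ to a finite set is compact and convex (Appendix A), so $\|\cdot\|_{(l)}$ satisfies the triangle inequality for integrals. We have $\|f\|_{(l+1)}\le2\|f\|_{(l)}$. Translation by $z$ multiplies the norm by at most $1+\|z\|$. For smooth $\phi$, Taylor's formula reads
$$\phi(t)=\phi(0)+\phi'(0)t+\int\phi''(s)\big(\operatorname{sign}(s)(t-s)\big)_+ds,$$
and therefore
$$\|\phi\circ h\|_{(l+1)}\le|\phi(0)|+2|\phi'(0)|\,\|h\|_{(l)}+\int_{|s|\le\sup|h|}\big(\|h\|_{(l)}+|s|\big)|\phi''(s)|\,ds.\tag{2}$$
By polarization, a product of $k+1$ numbers is a fixed linear combination of $(k+1)$st powers of their signed sums. So (2) implies
$$\Big\|\prod_{j=0}^kh_j\Big\|_{(l+1)}\le c\Big(1+\sum_{j=0}^k\|h_j\|_{(l)}\Big)\qquad\text{if all }|h_j|\le1.\tag{3}$$

Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals one on $[1/8,7/8]$. All cubes below are parallel to the axes. For a cube $q=z+[0,\rho]^k$, define the bump $\psi_q(u)=\prod_j\psi((u_j-z_j)/\rho)$, and call $z+\rho[1/8,7/8]^k$ the *core* of $q$. Consider the $2^k$ grids of side $\rho$ with offsets in $\{0,\rho/2\}^k$. Every cube of side at most $\rho/4$ lies in a core of one of them.

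**Lemma 13.** Let $\mathcal Q$ be a set of cubes that meet $[-1,1]^k$, taken from one grid of side $\rho\le1$. Let $f=\sum_{q\in\mathcal Q}a_q\psi_q$, with $|a_q|\le1$.

1. $\|f\|_{(2)}\le c\,|\mathcal Q|^{1/2}\rho^{-3/2}$.
2. Let $L\ge3$ and $\bar\rho=\rho^{2/s_{L-1}}$. If no cube of side $\bar\rho$ contains more than $J$ members of $\mathcal Q$, then $\|f\|_{(L)}\le c\sqrt J\,\rho^{-2}$.
3. $\|f\|_{(L)}\le c\rho^{-s_L}$ for all $L\ge2$.

*Proof.* Part 1 is proved in Appendix B. It gives Part 3 for $L=2$, because $|\mathcal Q|\le c\rho^{-k}$. Part 2 with $J=(\bar\rho/\rho)^k$ gives Part 3 at the same depth, by the definition of $s_L$. It remains to prove Part 2, assuming Part 3 at depth $L-1$.

If $\rho>\bar\rho/4$, then $\rho>1/16$ and Part 1 suffices. Otherwise, after splitting $\mathcal Q$ into $2^k$ parts, we may assume that its members lie in the cores of one coarse grid of side $\bar\rho$. Let $\mathcal Q'$ be the set of all fine cubes that meet $[-1,1]^k$ and lie in these cores. Set $a_q=0$ outside $\mathcal Q$. The members of $\mathcal Q'$ are exactly the products $I_1\times\dots\times I_k$, where $I_j$ ranges over a family of intervals on the $j$th axis.

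Assign a sign $\eta_{j,I}$ to each interval $I$ in the $j$th family. Let $h_j(u)$ be the corresponding signed sum of one-dimensional bumps in $u_j$. By (2), $\|h_j\|_{(2)}\le c\rho^{-2}$.

Assign a sign $\tau_Q$ to each coarse cube $Q$ that meets $[-1,1]^k$, and let $h_0=\sum_Q\tau_Q\psi_Q$. By induction, $\|h_0\|_{(L-1)}\le c\bar\rho^{-s_{L-1}}=c\rho^{-2}$. Write $\eta_q=\prod_j\eta_{j,I_j}$, and let $Q(q)$ be the coarse cube containing $q$. By (3), the function
$$h_0h_1\cdots h_k=\sum_{q\in\mathcal Q'}\tau_{Q(q)}\eta_q\psi_q$$
has $\|\cdot\|_{(L)}$ norm at most $c\rho^{-2}$.

It now suffices to show that $(a_q)$ lies in $3^k\sqrt J$ times the convex hull of these coefficient vectors. Fix $\xi\in\mathbb R^{\mathcal Q'}$, and choose the $\eta_{j,I}$ independently at random. Then $S_Q=\sum_{q\subset Q}\xi_q\eta_q$ is a polynomial of degree $k$ in independent signs. Bonami's inequality [24] gives $\mathbb ES_Q^4\le9^k(\mathbb ES_Q^2)^2$. Hölder's inequality then gives $\mathbb E|S_Q|\ge3^{-k}(\sum_{q\subset Q}\xi_q^2)^{1/2}$. Hence
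$$\sum_q\xi_qa_q\le\sqrt J\sum_Q\Big(\sum_{q\subset Q}\xi_q^2\Big)^{1/2}\le3^k\sqrt J\;\mathbb E\sum_Q|S_Q|\le3^k\sqrt J\,\max_{\eta,\tau}\sum_q\xi_q\tau_{Q(q)}\eta_q.$$
Since $\xi$ was arbitrary, the separation theorem completes the proof. ∎

A random sample contains pairs of points much closer than $n^{-1/k}$. They turn out to affect the cost of interpolation only by a constant factor.

**Lemma 14.** With probability tending to one, every labeling of $u_1,\dots,u_n$ by numbers in $[-1,1]$ is realized by a member of $cn^{s_L/k}K_L$.

*Proof.* Let $\Delta_i=\min_{i'\ne i}\|u_i-u_{i'}\|_\infty$. By union bounds, with probability tending to one, all $\Delta_i>n^{-2/k}/\log n$ and all $\|u_i\|\le c\log n$.

Put $\rho_j=2^{-j}n^{-1/k}$. The *class* of $u_i$ is the least $j\ge0$ with $\Delta_i>\rho_j$. Its *cell* is the $z\in\mathbb Z^k$ with $u_i\in z+[0,1)^k$. Only classes with $\rho_j\ge n^{-2/k}/(2\log n)$ and cells with $\|z\|\le c\log n$ occur.

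Let $\bar\rho_j=\rho_j^{2/s_{L-1}}$ if $L\ge3$, and $\bar\rho_j=1$ if $L=2$. Appendix C shows that, with probability tending to one, every cube of side $\bar\rho_j$ contains at most
$$J_{z,j}=c\big(e^{-\|z\|/c_0}n^2\rho_j^k\bar\rho_j^k+\log n\big)\tag{4}$$
points of class $j$ and cell $z$.

Split the points of class $j$ and cell $z$ into $2^k$ sets, each contained in the cores of one grid of side $\rho_j$. The cube containing such a point contains no other sample point. A sum of bumps therefore fits the labels of these points and vanishes at all other sample points. By Lemma 13 and translation, its norm is at most
$$c(1+\|z\|)\Big(e^{-\|z\|/(2c_0)}\,n\rho_j^{k-s_L}+\rho_j^{-2}\sqrt{\log n}\Big).$$
Now sum over $z$ and $j$. The first terms total at most $cn^{s_L/k}$, since $k>s_L$. The second terms total at most $n^{4/k}(\log n)^c$, which is of smaller order, since $s_L>4$. ∎

### Entropy of local differences

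A set is *$t$-shattered* by a class $F$ if there is a function $\theta$ such that, for every subset, some $f\in F$ has $f\ge\theta+t$ on the subset and $f\le\theta$ on the rest of the set. Let $\operatorname{fat}(F,t)$ be the largest size of such a set. The next lemma is a variant of a theorem of Rudelson and Vershynin [25]. It is proved in Appendix D.

**Lemma 15.** If $F$ is uniformly bounded and $\operatorname{fat}(F,t)\le Bt^{-p}$ for all $t>0$, then $\log\mathcal N(F,L_4(Q),\epsilon)\le c_pB\epsilon^{-p}$ for all $\epsilon>0$ and all finitely supported probability measures $Q$.

Let $U=[-2,2]^k$. A *contrast* is a finitely supported signed measure $\alpha$ on $U$ of total variation one. We write $\alpha(f)=\int f\,d\alpha$. On $\mathbb R^J$ we use the normalized norms $\|v\|_q=(J^{-1}\sum_j|v_j|^q)^{1/q}$. Let $\gamma_2=2k/(k+1)$, and let $\gamma_L=2$ for $L\ge3$. In both cases $\gamma_Ls_L>k$.

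**Lemma 16.** Let $\alpha_1,\dots,\alpha_J$ be contrasts, and let $V=\{(\alpha_j(f))_{j\le J}:f\in K_L\}$.

1. If $\|v\|_1\le\rho^2$ for all $v\in V$, then for all $\epsilon>0$,
$$\log\mathcal N(V,\|\cdot\|_2,\epsilon)\le c\rho^{-k}(\rho^{s_L}/\epsilon)^{\gamma_L}.$$
2. If the contrasts are random and i.i.d., then
$$\mathbb E\sup_{f\in K_L}\Big(\frac1J\sum_j|\alpha_j(f)|-\mathbb E|\alpha_1(f)|\Big)\le\frac c{\sqrt J}.$$

**Lemma 17.** On $U$, $\operatorname{fat}(K_L,t)\le ct^{-p_L}$ for all $t>0$.

We prove these together by induction on $L$. For $L\ge3$, Lemma 16 uses Lemma 17 at depth $L-1$. Lemma 17 uses Lemma 16 at the same depth.

*Proof of Lemma 16.* The set $V$ is the absolutely convex hull of the vectors $v_h=(\alpha_j(h_+))_j$, for $h\in K_{L-1}$.

Suppose that $L=2$. By homogeneity, we may restrict the parameters $(w,b)$ of $h$ to the unit sphere of $\mathbb R^{k+1}$. The inequality $\|v\|_2^2\le\|v\|_1\|v\|_\infty$ gives
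$$\|v_h\|_2\le c\rho,\qquad\|v_h-v_{h'}\|_2^2\le c\rho^2\|(w,b)-(w',b')\|.$$
So the vectors $\pm v_h/(c\rho)$ lie in the unit ball, and have covering numbers at most $c\epsilon^{-2k}$ for $\epsilon<1$. If a subset of the unit ball of a Hilbert space has covering numbers at most $B\epsilon^{-d}$, its convex hull has log covering numbers at most $c_{B,d}\,\epsilon^{-2d/(d+2)}$. (This is due to Ball and Pajor and to Carl; see [26, Theorem 2.6.9].) We obtain the bound $c(\rho/\epsilon)^{2k/(k+1)}$, which is Part 1.

Suppose that $L\ge3$, and put $p=p_{L-1}$ and $Q=J^{-1}\sum_j|\alpha_j|$. Jensen's inequality gives $\|v_h-v_{h'}\|_4\le\|h-h'\|_{L_4(Q)}$. By Lemmas 15 and 17, the vectors $v_h$ can be divided into at most $\exp(c\epsilon^{-p})$ sets of $\|\cdot\|_4$ diameter at most $\epsilon$. Also,
$$\|v\|_2\le\min\big\{\|v\|_4,\ \|v\|_1^{1/3}\|v\|_4^{2/3}\big\}.$$
Their log covering number in $\|\cdot\|_2$ at radius $t$ is therefore at most $c\min\{t^{-p},\rho^pt^{-3p/2}\}$. For independent standard Gaussians $\xi_j$, Dudley's bound gives
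$$\mathbb E\sup_{v\in V}\frac1{\sqrt J}\sum_j\xi_jv_j\le c\int_0^{\rho^2}t^{-p/2}dt+c\int_{\rho^2}^\infty\rho^{p/2}t^{-3p/4}dt\le c\rho^{2-p}.\tag{5}$$
Here we used $4/3<p<2$, and the fact that a linear functional has the same supremum on $V$ as on the vectors $\pm v_h$. Sudakov's inequality bounds the log covering number of $V$ by $c\rho^{4-2p}/\epsilon^2$. This is Part 1, since $4-2p=2s_L-k$.

For Part 2, note that the hypothesis of Part 1 always holds with $\rho$ equal to a constant. The left side of (5) is therefore at most $c$. For $L=2$, this follows from Part 1 and Dudley's bound, since $\gamma_2<2$. Symmetrization and contraction give Part 2. ∎

To find contrasts that are small on all of $K_L$, we use convexity. The identity $(\phi-\phi')_+=\max\{\phi,\phi'\}-\phi'$ and induction show that
$$\text{every }f\in K_L\text{ is a difference of two convex 1-Lipschitz functions on }\mathbb R^k.\tag{6}$$
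The partition below comes from Dudley's approximation of convex bodies [27]. Using a minimax argument to treat all functions at once is in the spirit of Chazelle and Welzl [28].

*Proof of Lemma 17.* Suppose that $N$ points of $U$ are $t$-shattered. Since $K_L$ is bounded on $U$, we may assume that $N$ is large. For each group of $k+2$ of the points, fix a contrast supported in the group that annihilates affine functions. A *packing* is a family of $J_0=\lfloor N/(2k+4)\rfloor$ disjoint groups.

*Step 1: a packing for one distribution of functions.* Let $\phi$ be a random convex 1-Lipschitz function taking finitely many values. Choose subgradients $\nabla\phi$, and put $\Gamma(u)=\mathbb E\nabla\phi(u)$.

Divide $[-3,3]^k$ into at most $J_0$ cubes of diameter at most $cN^{-1/k}$, and sort the points by the cube that contains $u+\Gamma(u)$. Form as many disjoint groups as possible within each cube. At most $(k+1)J_0\le N/2$ points are left over, so the groups include a packing.

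For $u,u_0$ in one group, let $B(u)=\phi(u)-\phi(u_0)-\nabla\phi(u_0)^\top(u-u_0)$. By convexity, $0\le B(u)\le(\nabla\phi(u)-\nabla\phi(u_0))^\top(u-u_0)$. Hence
$$\mathbb EB(u)\le\big(\Gamma(u)-\Gamma(u_0)\big)^\top(u-u_0)\le\tfrac14\big\|u+\Gamma(u)-u_0-\Gamma(u_0)\big\|^2\le cN^{-2/k}.$$
The contrast of the group has $\alpha(\phi)=\alpha(B)$, so $\mathbb E|\alpha(\phi)|\le cN^{-2/k}$. The same conclusion holds for a random $f\in K_L$ taking finitely many values: choose $\phi$ to be one of its two parts in (6), with equal probability.

*Step 2: disjoint groups for all functions.* There are finitely many packings. By Step 1 and the minimax theorem, there is a random packing such that the contrast $\alpha$ of a uniformly chosen group in it satisfies
$$\mathbb E|\alpha(f)|\le cN^{-2/k}\qquad\text{for every }f\in K_L.$$
Each point belongs to this random group with probability at most $1/J_0$.

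Draw $J_1=\lfloor J_0/(8k+16)\rfloor$ independent copies of the group. Each meets another with probability at most $1/8$. So with probability at least $3/4$, at least half of them meet no other. By Lemma 16(2) and Markov's inequality, with probability at least $1/2$,
$$\sup_{f\in K_L}\frac1{J_1}\sum_j|\alpha_j(f)|\le c(N^{-2/k}+N^{-1/2})\le cN^{-2/k}.$$
Thus there are $J\ge N/c$ contrasts with disjoint supports to which Lemma 16(1) applies with $\rho=cN^{-1/k}$.

*Step 3: counting.* The class $K_L$ is convex and symmetric. Taking half the difference of the functions for a subset and its complement shows that every sign pattern on the $N$ points is realized with magnitudes at least $t/2$. The supports are disjoint, so for every $\tau\in\{\pm1\}^J$ some $v\in V$ has $\tau_jv_j\ge t/2$ for all $j$.

By the Gilbert–Varshamov bound, there are at least $e^{J/8}$ sign vectors that pairwise differ in at least $J/4$ places. The corresponding vectors in $V$ are $t/2$-separated. Lemma 16(1) gives $J/8\le cN(N^{-s_L/k}/t)^{\gamma_L}$, and so $N\le ct^{-p_L}$. ∎

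### Lower bound at unbounded width

**Lemma 18.** For every $A\ge1$ there is a constant $c$ such that, with probability tending to one, every $f\in An^{s_L/k}K_L$ with $\ell_n(f)\le1/c$ has $R(f)\ge1/c$.

*Proof.* With probability tending to one, at least $n/c$ of the $u_i$ lie in $C=[-1,1]^k$. Condition on their indices and discard the other observations. This affects only the constants, so we may assume that $u$ is supported on $C$, with density between $1/c$ and $c$.

Put $M=An^{s_L/k}$, $\delta=\sigma^2/100$ and $\varepsilon_i=y_i-f^*(u_i)$. Then $|\varepsilon_i|\le2$, and $|f^*|\le\sqrt{1-\sigma^2}\le1-\delta$ almost everywhere. Let $\rho=(\theta/n)^{1/k}$, where $\theta\in(0,1)$ is a constant chosen below. Draw independent $\zeta_i$, uniform on $[-\rho,\rho]^k$, and define the contrasts
$$\alpha_i(f)=\tfrac12f(u_i)-\tfrac14f(u_i+\zeta_i)-\tfrac14f(u_i-\zeta_i).$$

*Step 1: these contrasts cannot follow the noise.* For a convex 1-Lipschitz $\phi$, the function $\phi(u+\zeta)+\phi(u-\zeta)-2\phi(u)$ is nonnegative. Its integral along any line parallel to $\zeta$ is at most $2\|\zeta\|^2$. By (6), $\mathbb E|\alpha_i(f)|\le c\rho^2$ for all $f\in K_L$.

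Since $n^{-1/2}=o(\rho^2)$, Lemma 16(2) shows that, with probability tending to one, $\|v\|_1\le c\rho^2$ for all $v\in V$. On this event, Lemma 16(1) gives
$$\log\mathcal N(MV,\|\cdot\|_2,\delta)\le c\,(A/\delta)^{\gamma_L}\,\theta^{\gamma_Ls_L/k-1}\,n,$$
where $c$ does not depend on $\theta$. The exponent of $\theta$ is positive. Fix $\theta$ so that the right side is at most $\delta^2n/64$.

Let $\chi$ denote clipping to $[-2,2]$. Given the $u_i$ and $\zeta_i$, the $\varepsilon_i$ are independent and centered. For a fixed $v$, Hoeffding's inequality shows that $n^{-1}\sum_i\varepsilon_i\chi(2v_i)>\delta$ with probability at most $e^{-\delta^2n/32}$. This average is 4-Lipschitz in $v$. A union bound over a $\delta$-cover shows that, with probability tending to one,
$$\frac1n\sum_i\varepsilon_i\,\chi(2\alpha_i(f))\le5\delta\qquad\text{for all }f\in MK_L.\tag{7}$$

*Step 2: the error persists near the sample.* Two more events have probability tending to one. The first is $n^{-1}\sum_i\varepsilon_i^2\ge99\delta$. The second is that, for all but $\delta n$ indices, both points $u_i\pm\zeta_i$ lie in $C$ and satisfy $|f^*(u_i\pm\zeta_i)-f^*(u_i)|\le\delta$. This follows from continuity of translation in $L_1$ and Markov's inequality. Work on these events and (7).

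Let $f\in MK_L$ have $\ell_n(f)\le\delta^3$. Then $|f(u_i)-y_i|\le\delta$ for all but $\delta n$ indices. Put
$$B_f=\{u\in C:|f(u)-f^*(u)|>\delta\},$$
and let $\nu_f$ be the fraction of indices for which $u_i+\zeta_i$ or $u_i-\zeta_i$ lies in $B_f$.

For all but $(2\delta+\nu_f)n$ indices, we have $|2\alpha_i(f)-\varepsilon_i|\le3\delta$, and so $\varepsilon_i\chi(2\alpha_i(f))\ge\varepsilon_i^2-6\delta$. For every index, this product is at least $\varepsilon_i^2-8$. Thus (7) implies
$$5\delta\ge99\delta-6\delta-8(2\delta+\nu_f),\qquad\text{that is,}\qquad\nu_f\ge9\delta.$$

*Step 3: averaging over the shifts.* The events above do not depend on $f$. With probability tending to one over the data, they hold with conditional probability at least $1/2$ over the $\zeta_i$. For such data, every $f$ as in Step 2 satisfies
$$4\delta\le\mathbb E_\zeta\,\nu_f\le2\int_{B_f}q,\qquad\text{where}\qquad q(u)=\frac{\#\{i:\|u-u_i\|_\infty\le\rho\}}{n(2\rho)^k}.$$
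The number of pairs $(i,j)$ with $\|u_i-u_j\|_\infty\le2\rho$ has mean and variance at most $cn$. So with probability tending to one, $\int q^2\le cn/(n^2\rho^k)=c/\theta$. By the Cauchy–Schwarz inequality, $\operatorname{vol}(B_f)\ge\theta\delta^2/c$.

Finally, $|f^*|\le1-\delta$ implies $|\bar f-f^*|\ge\delta$ on $B_f$. Hence $R(f)\ge\theta\delta^4/c$. ∎

*Proof of Theorem 6, Part 1.* By Lemma 14, with probability tending to one, every $f$ in the statement has path norm at most $M=cAn^{s_L/k}$. Then $f^\circ\in MK_L$. Since $f$ interpolates, Lemmas 9 and 10 give
$$\ell_n(f^\circ)+\mathbb E(f-f^\circ)^2\le cM^2\,\frac{T_k+n\lambda_{k+1}}n\le c\,\frac{T_k+n\lambda_{k+1}}{T_n^*}.$$
Let $c_1$ be the constant of Lemma 18 for this $M$. If the constant in the theorem is large enough, the right side is at most $1/(4c_1)$. Then $R(f^\circ)\ge1/c_1$. Clipping is 1-Lipschitz, so the triangle inequality gives $R(f)\ge1/(4c_1)$. ∎

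### Consistency above the threshold

*Proof of Theorem 6, Part 2.* Fix $\epsilon>0$. Bounded two-layer ReLU networks are dense in $L_2(\pi)$, by Hornik's theorem [29] applied to the bounded activation $t_+-(t-1)_+$. Such a network can be extended to any depth. Choose one, $g$, with $\mathbb E(g-f^*)^2\le\epsilon$.

In Lemma 11, both $\beta$ and $\kappa$ tend to zero. With the law of large numbers, this shows that, with probability tending to one,
$$\ell_n(\hat f_\infty^\circ)-\ell_n(f^*)\le2\epsilon,\qquad\hat f_\infty^\circ\in MK_L,\qquad M=c\sqrt{n/T_k}=o(n^{s_L/k}).$$

Choose $B\ge1$ with $\Pr(\|u\|_\infty>B)\le\epsilon$. Let $\mathcal G$ consist of the functions that equal $\bar f$ on $[-B,B]^k$, for some $f\in MK_L$, and equal $f^*$ elsewhere. After rescaling the inputs, Lemmas 15 and 17 give
$$\log\mathcal N(\mathcal G,L_1(Q),\epsilon/40)\le c(BM/\epsilon)^{p_L}=o(n).$$
Replacing $\bar f$ by its counterpart in $\mathcal G$ changes $R$ by at most $4\epsilon$. With probability tending to one, it changes $\ell_n$ by at most $8\epsilon$. Lemma 12 with $t=\epsilon$ gives $R(\hat f_\infty^\circ)\le26\epsilon$, and Lemma 11 gives $R(\hat f_\infty)\le53\epsilon$, with probability tending to one. ∎

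## 6 Conclusions and Further Work

The effective rank conditions for benign overfitting in linear regression remain sufficient for deep ReLU networks of limited width. They are not sufficient at unbounded width, where the low variance directions must also have enough total variance to be the cheaper way to fit the noise. Width can therefore decide whether an interpolating network is consistent, even when norm-based generalization bounds do not depend on it.

Several questions remain. Our results concern minimizers of the path norm, and we have not shown that gradient methods find them. Beyond depth two, the path norm differs from the sum of squared weights, and our lower bound does not cover the latter. We also leave open head dimensions below eight, the exact critical width for $L\ge3$, and whether the effective rank conditions are necessary at fixed width. Finally, the constants in Theorem 6 depend on the depth, so the theorem says nothing about depths that grow with the sample size.

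## A Existence of minimum norm networks

Suppose first that $m$ is finite. Projecting the first layer weights on the span of the sample preserves the fitted values and does not increase the path norm. Next, delete hidden units of path norm zero, and use homogeneity to rescale the others to path norm one. After these operations, networks of bounded path norm have parameters in a bounded subset of a finite dimensional space. Compactness gives a minimizer.

For unbounded width, let $S_l\subset\mathbb R^n$ be the set of value vectors, on $n$ given points, of networks of depth $l$ and path norm at most one. The set $S_1$ is compact, and $S_{l+1}$ is the convex hull of $\{\pm v_+:v\in S_l\}$. So every $S_l$ is compact and convex, and a minimizer exists. By Carathéodory's theorem, each member of $S_{l+1}$ uses at most $n+1$ members of $S_l$. Thus width $(n+1)^{L-1}$ realizes all of $S_L$.

## B Proof of Lemma 13, Part 1

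This is a standard Sobolev bound; see [5, 30]. Let $\mathcal Ff$ be the Fourier transform of $f$. Fourier inversion in polar coordinates gives
$$f(u)=\int_{S^{k-1}}\phi_v(v^\top u)\,dv,\qquad\phi_v(t)=c_k\int_{\mathbb R}\mathcal Ff(\tau v)\,|\tau|^{k-1}e^{i\tau t}\,d\tau.$$
Each $\phi_v$ is real and smooth, and both $\phi_v$ and $\phi_v'$ vanish at infinity. So $|\phi_v(0)|+|\phi_v'(0)|\le\int(1+|t|)|\phi_v''(t)|\,dt$. By (2) and the Cauchy–Schwarz inequality,
$$\|f\|_{(2)}^2\le c\int_{S^{k-1}}\int_{\mathbb R}(1+t^2)^2\phi_v''(t)^2\,dt\,dv.$$
The Fourier transform of $(1+t^2)\phi_v''$ is a constant multiple of $(1-\partial_\tau^2)\big(|\tau|^{k+1}\mathcal Ff(\tau v)\big)$. Apply Plancherel's theorem and return to Cartesian coordinates. This bounds the right side by
$$c\sum_{|\beta|\le2}\|u^\beta f\|^2_{H^{(k+3)/2}},$$
where $\beta$ ranges over multi-indices.

The bumps have disjoint supports inside $[-2,2]^k$, so $\|u^\beta f\|_{H^s}^2\le c|\mathcal Q|\rho^{k-2s}$ for integers $0\le s\le k$. The Cauchy–Schwarz inequality extends this to half-integers. Take $s=(k+3)/2$. ∎

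## C Proof of the counting bound (4)

For the classes that occur, $n\bar\rho_j^k\ge\log n$ when $n$ is large. This is clear for $L=2$. For $L\ge3$, it follows from $\bar\rho_j^k=\rho_j^{2p_{L-1}}$ and $4p_{L-1}<k$.

It suffices to consider the cubes $Q$ of one fixed grid of side $\bar\rho_j$ that meet cell $z$. For large $n$ there are at most $n^2$ triples $(z,j,Q)$, and the density on $Q$ is at most $ce^{-\|z\|/c_0}$. We use Chernoff's bound in the following form: a binomial variable of mean $\mu$ exceeds $c(\mu+\log n)$ with probability at most $n^{-3}$.

For $j=0$, apply this to the number of points in $Q$, and use $n\rho_0^k=1$.

For $j\ge1$, let $Q^+$ be the cube of side $5\bar\rho_j$ with the same center as $Q$. Except with probability $n^{-3}$, it contains at most $N_Q=cn\bar\rho_j^k$ points. Reveal the points in order. Mark $u_i$ if it lies in $Q$, it is within $\ell_\infty$ distance $2\rho_j$ of an earlier point, and at most $N_Q$ earlier points lie in $Q^+$.

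The conditional probability of a mark is at most $ce^{-\|z\|/c_0}N_Q\rho_j^k$. So the number of marks is dominated by a binomial variable of mean at most $ce^{-\|z\|/c_0}n^2\rho_j^k\bar\rho_j^k$. The same holds when the points are revealed in reverse order. If $Q^+$ contains at most $N_Q$ points, every point of class $j$ in $Q$ is marked in one of the two orders. A union bound gives (4). ∎

## D Proof of Lemma 15

We use the theorem of Mendelson and Vershynin [31], in the form stated in [25, (2.10)]. If a class $F'$ is bounded by one, then for $0<t<1/2$,
$$\log\mathcal N(F',L_{10}(Q),t)\le c\operatorname{fat}(F',t/c)\log(1/t).\tag{8}$$

Put $t_j=2^j\epsilon$. For $j$ decreasing to zero, we construct successively finer partitions $\mathcal P_j$ of $F$ such that any $f,f'$ in one part satisfy
$$Q(|f-f'|>t_j)\le2^{-5j}.$$
For large $j$, the trivial partition works.

Given a part of $\mathcal P_{j+1}$, choose a member $f_0$. For each $f$ in the part, let $\tilde f$ be $f-f_0$ clipped to $[-t_{j+1},t_{j+1}]$. Translation and clipping do not increase $\operatorname{fat}$. By (8), we can split the part into at most
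$$\exp\big(c_pB(j+1)2^{-jp/2}\epsilon^{-p}\big)$$
pieces, on each of which the functions $\tilde f$ have $L_{10}(Q)$ diameter at most $t_j2^{-j/2}/2$. For $f,f'$ in one piece,
$$Q(|f-f'|>t_j)\le2\cdot2^{-5(j+1)}+2^{-10}2^{-5j}\le2^{-5j}.$$
The first term accounts for points where clipping occurs, and the second is Markov's inequality. These pieces form $\mathcal P_j$.

Summing over $j$ gives $\log|\mathcal P_0|\le c_pB\epsilon^{-p}$. Two functions in one part of $\mathcal P_0$ satisfy
$$\|f-f'\|_{L_4(Q)}^4\le\epsilon^4+\sum_{j\ge0}t_{j+1}^4\,2^{-5j}\le33\epsilon^4.$$
Rescaling $\epsilon$ completes the proof. ∎

## E Proofs of the corollaries

*Corollary 7.* Write $T=T_{k^*}$ and $S=R_{k^*}$. Put $j=\lceil n\sqrt{n/S}\rceil$ and $k=k^*+j$. Then $k=o(n)$ and $j/S\to0$. Since $\sum_{i>k^*}\lambda_i^2=T^2/S$, monotonicity and the Cauchy–Schwarz inequality give
$$\lambda_{k+1}\le T/\sqrt{jS},\qquad T_k\ge T\big(1-\sqrt{j/S}\big).$$
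So for large $n$, $R_k\ge r_k\ge\sqrt{jS}/2\ge(n/2)(S/n)^{1/4}$. Also, $D_k=O(k+1)=o(n)$ and $T_k\le r_0=o(n)$. Apply Theorem 5 with $g=f^*$ and $\delta=1/n$. ∎

*Corollary 8.* For large $n$, we have $k^*=k$, $r_0=k+\epsilon_nd_n$, $r_k=R_k=d_n$ and $T_k=\epsilon_nd_n$. So $\Sigma_n$ is benign.

For Part 1, the assumptions give $D_k=o(n)$. Apply Theorem 5 with a fixed bounded network $g$, which can be chosen arbitrarily close to $f^*$ in $L_2$ by [29]. For Part 2, apply it with $g=f^*$. Part 3 follows from Theorem 6(1), because $T_k+n\lambda_{k+1}\le2\epsilon_nd_n=o(T_n^*)$ for large $n$. ∎
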